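\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage[margin=1.1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\EQ}{\mathbb{E}_Q}
\newcommand{\tp}{^{\mathrm{T}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rt}{\mathrm{t}}
\newcommand{\rw}{\mathrm{w}}
\newcommand{\qP}{q_{\mathrm{P}}}
\newcommand{\qM}{q_{\mathrm{M}}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\e}{\bm{e}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\A}{\bm{A}}
\newcommand{\D}{\bm{D}}
\newcommand{\J}{\bm{J}}
\newcommand{\bL}{\bm{L}}
\newcommand{\M}{\bm{M}}
\newcommand{\bS}{\bm{S}}
\newcommand{\V}{\bm{V}}
\newcommand{\W}{\bm{W}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\bLambda}{\bm{\Lambda}}
\newcommand{\bOmega}{\bm{\Omega}}
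\newcommand{\cP}{\mathcal{P}_N}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Exact Price of Scale Invariance in Optimal Sampling for Rare-events Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Massive rare-events data are often analyzed by keeping all the ones and a subsample of the zeros. Wang, Wang, Zhang and Zhang (2026) observed that the usual optimal sampling probabilities change with the units of the covariates, and they proposed a scale-invariant function that minimizes the prediction error. We determine how efficient a scale-invariant method can be. With $s$ covariates and $\tau$ ones per sampled zero, we construct an invariant sampling function whose asymptotic mean squared error for the slopes is, in every model and under every rescaling, at most $s(1+\tau)/(s+\tau)$ times that of the best function for that scale. The guarantee holds in the Loewner order, for both the inverse probability weighted and the maximum sampled conditional likelihood estimator. We prove that no invariant sampling rule has a smaller constant, even if it is adaptive, makes many passes, and is followed by an arbitrary estimator. For the prediction-optimal function, the corresponding factor is unbounded. Finally, we find in closed form the exact trade-off between prediction error and worst-case estimation error.
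\end{abstract}

\section{Introduction}\label{sec:intro}

In studies of uncommon diseases, in fraud detection and in click prediction, a binary response may contain thousands of zeros for each one. The information in such data is governed by the number of ones \citep{wang2020}, so it is standard to keep them all and to subsample the zeros. When the retained zeros are about as numerous as the ones, the way they are chosen affects the asymptotic variance. \citet{wang2021} derived A- and L-optimal sampling functions (A-OS and L-OS) for the inverse probability weighted (IPW) estimator. They also showed that the maximum sampled conditional likelihood (MSCL) estimator is at least as efficient under any sampling function.

\citet{wang2026} pointed out that A-OS and L-OS change with the units of the covariates, and that this is especially harmful when some covariates are inactive. They took the prediction error as their criterion and obtained a scale-invariant function, called P-OS.

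Invariance makes the subsample independent of the units, but it does not say how good the subsample is. The mean squared error (MSE) of the coefficients still depends on the units, and a change of units can put nearly all of its weight on any one coefficient. An invariant method must serve all these criteria with one subsample. Its \emph{regret} is the largest factor that it loses to a method tuned to the criterion. The smallest regret that can be guaranteed is the \emph{price of scale invariance}. The difference between invariant methods can be large. With a balanced subsample, five covariates and risks that vary by a factor of 100, P-OS can have regret 5.71, while the function proposed here has regret at most $5/3$ in every model with five covariates.

Two classical devices give bounds on the price. Let $s$ be the number of covariates and $\tau$ the number of ones per sampled zero. Local case-control (LCC) sampling \citep{fithian2014} keeps a zero with probability proportional to its fitted risk. Its variance is $1+\tau$ times the full data variance, so its regret is at most $1+\tau$. Determinant maximization, which underlies the equivalence theorem of \citet{kiefer1960} and the change of density of \citet{lewis1978}, gives regret at most $s$ for the IPW estimator. These are the best earlier guarantees that we know of.

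In related work, \citet{imberg2023} studied D-optimality and other invariant criteria for IPW subsampling, and \citet{dong2026} designed probabilities that protect rare features. Maximin criteria were used by \citet{dette1997} for experiments and by \citet{wangmiao2023} for two-phase sampling. \citet{cook1994} studied designs that optimize one criterion under a constraint on another. These papers construct designs for a given model. We ask what can be guaranteed in all models, and we obtain the following results.
\begin{itemize}
\item The worst-case regret of P-OS has order $\sqrt{Rs}$, where $R$ is the ratio of the largest to the smallest risk. It can grow like $\sqrt{s}$ because of inactive variables alone.
\item There is an invariant sampling function whose variance matrix for the slopes is at most
\begin{equation}\label{eq:kappa}
\kappa_s=\frac{s(1+\tau)}{s+\tau}
\end{equation}
times that of every other function. This holds for both the IPW and the MSCL estimator, and $\kappa_s<\min\{s,1+\tau\}$ for $s\ge2$.
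\item No scale-invariant rule guarantees less than $\kappa_s$. The lower bound allows adaptive sampling, any number of passes and any estimator.
\item We find the exact trade-off between prediction error and regret, for every $s$ and $\tau$, with a lower bound of the same generality.
\end{itemize}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:price} analyzes P-OS and determines the price of scale invariance. Section~\ref{sec:tradeoff} gives the trade-off and a two-step algorithm. Section~\ref{sec:numeric} evaluates the constants, and Section~\ref{sec:conclusion} discusses limitations. The appendix contains the proofs.

\section{Background and model setup}\label{sec:model}

We write $\preceq$ for the Loewner order, $\e_j$ for the $j$th coordinate vector, and $t_+=\max\{t,0\}$. The subscript $\rt$ marks true values. Let $(\x_i,y_i)$, $i=1,\dots,N$, be independent copies of $(\x,y)$, with $\x\in\mathbb{R}^s$ and
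\[
\mathbb{P}(y=1\mid\x)=p(\x;\btheta)=\frac{e^{\z\tp\btheta}}{1+e^{\z\tp\btheta}},
\qquad \z=(1,\x\tp)\tp,\quad \btheta=(\alpha,\bbeta\tp)\tp .
\]
The law $P$ of $\x$ and the vector $\bbeta_\rt$ are fixed, while $\alpha_\rt\to-\infty$ and $N_1=\E\sum_i y_i\to\infty$. All ones are kept. Each zero is kept independently with probability $\rho\varphi(\x)$, where $\E\varphi(\x)=1$.

\begin{assumption}\label{asm}
$\E\{(1+e^{2\x\tp\bbeta_\rt})\|\z\|^2\}<\infty$, the matrix $\E(\z\z\tp)$ is nonsingular, and $N_1/(N\rho)\to\tau\in(0,\infty)$.
\end{assumption}

Let $w(\x)=e^{\x\tp\bbeta_\rt}/\E e^{\x\tp\bbeta_\rt}$. Then $\mathrm{d}Q=w\,\mathrm{d}P$ is the limiting law of $\x$ among the ones. We write $\varphi=wq$, so that $q\ge0$ and $\EQ q=1$, and we call $q$ a \emph{design}. LCC sampling is the design $q\equiv1$. Put $\M=\EQ(\z\z\tp)$.

By Theorems 2 and 4 of \citet{wang2021}, $\sqrt{N_1}(\hat\btheta-\btheta_\rt)$ is asymptotically normal for the IPW and MSCL estimators, with respective variances
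\begin{equation}\label{eq:var}
\begin{split}
\V_\rw(q)&=\M^{-1}+\tau\M^{-1}\EQ\Big(\frac{\z\z\tp}{q}\Big)\M^{-1},\\
\V_{\mathrm{mscl}}(q)&=\bLambda(q)^{-1},\qquad
\bLambda(q)=\EQ\Big(\frac{q}{q+\tau}\,\z\z\tp\Big).
\end{split}
\end{equation}
Their regularity conditions hold, for example, if $\x$, $q$ and $1/q$ are bounded. Moreover, $\M^{-1}\preceq\V_{\mathrm{mscl}}(q)\preceq\V_\rw(q)$, where $\M^{-1}$ is the full data variance. Theorems 1 and 3 of \citet{wang2026} give the same formulas for the adaptive lasso in sparse models, with $\x$ the vector of active variables. The constant $c$ of these papers equals $\tau/\E e^{\x\tp\bbeta_\rt}$.

Let $\mathrm{MSPE}(\hat\btheta)=\int\{p(\x;\hat\btheta)-p(\x;\btheta)\}^2\mathrm{d}P$ be the prediction error, and let $\bOmega=\EQ(w\z\z\tp)$. For an estimator with asymptotic variance $\V$, the limit law of $N^2N_1^{-1}\mathrm{MSPE}$ has mean $\tr(\bOmega\V)$. P-OS is the design that minimizes $\tr\{\bOmega\V_\rw(q)\}$, namely $\qP\propto\|\bOmega^{1/2}\M^{-1}\z\|$ \citep[Theorem 2]{wang2026}.

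We treat two targets $\bL\tp\btheta\in\mathbb{R}^k$ together: the slopes $\bbeta$, for which $k=s$, and the whole parameter $\btheta$, for which $k=s+1$. Let $\bpsi=\bL\tp\M^{-1}\z$ and $\V_0=\EQ(\bpsi\bpsi\tp)$. The variance for the target is
\[
\V(q)=\V_0+\tau\EQ(\bpsi\bpsi\tp/q)\quad\text{(IPW)},\qquad
\V(q)=\bL\tp\bLambda(q)^{-1}\bL\quad\text{(MSCL)},
\]
with $0/0=0$. Unless stated otherwise, designs are required to make the first expression finite in the IPW case, and to make $\bLambda(q)$ nonsingular in the MSCL case. For a fixed estimator, define the variance inflation $\bS(q)$ and the regret by
\[
\V(q)=\V_0+\tau\bS(q),\qquad
\Reg(q)=\inf\{K:\V(q)\preceq K\V(q')\text{ for all designs }q'\}.
\]
Note that $\bS(1)=\V_0$ for both estimators.

If $\x$ is recorded as $\D\x$ for a positive diagonal matrix $\D$, the asymptotic MSE of the slopes is $\tr\{\D^{-2}\V(q)\}$. Thus $\Reg(q)$ bounds the loss of efficiency under every rescaling, and also for every single coefficient or contrast. Our upper bounds control $\Reg(q)$. Our lower bound for the slopes uses diagonal rescalings only.

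\section{Scale-invariant sampling with minimax regret}\label{sec:price}

\subsection{Limitation of the P-optimal function}

The prediction error gives little weight to records of low risk, and P-OS gives much weight to records of high leverage. Both effects can take zeros away from the records that identify a given coefficient. Let $R$ be the ratio of the supremum to the infimum of $w$ on the support of $\x$.

\begin{proposition}\label{prop:pos}
The following statements hold for either estimator and either target.
\begin{enumerate}
\item In every model, $\Reg(\qP)\le1+\tau\sqrt{R(s+1)}$.
\item Let $s\ge2$. Let $Q$ put mass $1/4$ on each of $\pm\e_1$ and mass $1/\{2(s-1)\}$ on each of $\e_2,\dots,\e_s$, and let $\bbeta_\rt=(0,\log R,\dots,\log R)\tp$. Then the variance of $\hat\beta_{(1)}$ under P-OS exceeds its infimum over designs by the factor
\begin{equation}\label{eq:pos}
1+\frac{\tau}{2+\tau}\sqrt{\frac{R(s-1)}{2}} .
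\end{equation}
\end{enumerate}
\end{proposition}

The MSE of the slopes suffers nearly the factor \eqref{eq:pos} once $x_{(2)},\dots,x_{(s)}$ are multiplied by a large constant. When $R=1$ these variables are inactive, and the loss remains even if they are dropped after sampling. By continuity, nearly the same loss occurs for a small $\beta_{\rt(1)}\ne0$. Inactive variables that survive the pilot step can therefore harm P-OS without bound, although their scales are irrelevant to it.

\subsection{Minimax scale-invariant function}

We minimize the determinant of the variance inflation and then mix the result with LCC sampling. We call the resulting function $\varphi=w\qM$ M-OS, for minimax optimal sampling.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{asm}, fix either estimator and either target. There is a unique design $q^*$ that minimizes $\det\bS(q)$. For some $k\times(s+1)$ matrix $\A$, it has the form
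\begin{equation}\label{eq:form}
q^*(\x)=\|\A\z\|\quad\text{(IPW)},\qquad q^*(\x)=(\|\A\z\|-\tau)_+\quad\text{(MSCL)}.
\end{equation}
The design
\begin{equation}\label{eq:mos}
\qM=\frac{k-1}{k+\tau}+\frac{1+\tau}{k+\tau}\,q^*
\end{equation}
is invariant under all invertible affine maps of $\x$, and
\[
\V(\qM)\preceq\kappa_k\V(q)\qquad\text{for every design }q.
\]
\end{theorem}

\begin{remark}
For the IPW estimator, $q^*$ is the density of \citet{lewis1978}, known in computer science through the $\ell_1$ Lewis weights \citep{cohen2015}. \citet{mai2021} combined these weights with uniform sampling to approximate logistic losses, and defensive mixtures are familiar from importance sampling \citep{hesterberg1995}. The exact constant depends on the particular weights in \eqref{eq:mos}. The MSCL case rests on the concavity of $q\mapsto\bS(q)^{-1}$ in the Loewner order, a property akin to the concavity of the parallel sum \citep{anderson1969}.
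\end{remark}

The guarantee does not require the pilot step to remove the inactive variables.

\begin{corollary}\label{cor:sub}
Compute $\qM$ from $s$ candidate variables. Let $\mathcal{A}$ be any nonempty subset of them that contains the active ones, and let $\V_{(\mathcal{A})}(q)$ be the variance for the target when only $\x_{(\mathcal{A})}$ and the intercept are fitted. Then $\V_{(\mathcal{A})}(\qM)\preceq\kappa_k\V_{(\mathcal{A})}(q)$ for every design $q$.
\end{corollary}

\subsection{Lower bound for adaptive sampling rules}

A short example explains the constant. Let $Q$ be uniform on $\pm\e_1,\dots,\pm\e_s$, with any $\bbeta_\rt$, and let $b_j$ be the share of the sampled zeros that a design places on $\pm\e_j$. By Jensen's inequality, the diagonal entry of $\bLambda(q)$ for $x_{(j)}$ is at most $1/(s+\tau/b_j)$. Hence $\hat\beta_{(j)}$ has variance at least $s+\tau/b_j$. Some $b_j$ is at most $1/s$, and the corresponding variance is at least $s(1+\tau)$. Designs that concentrate on $\pm\e_j$ approach $s+\tau$, and the ratio is $\kappa_s$.

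This example covers only fixed designs and the two estimators in \eqref{eq:var}. Other procedures could adapt to the records already drawn, or learn about $P$ from the number of records that they reject. We therefore consider a wider class.

A \emph{sampling rule} makes a finite sequence of queries. A query consists of an index $i$ and a set $\cB$ of values of $(\x,y)$. If $(\x_i,y_i)\in\cB$, the record is retained and revealed. Otherwise the answer is ``no''. Each query may depend on all earlier answers and on an independent random seed, and an index may be queried repeatedly. An \emph{estimator} is any function of the \emph{transcript}, which consists of the seed, the queries and the answers. Poisson sampling with probability $\pi(\x,y)$ is the query $\cB=\{\pi\ge U_i\}$ with $U_i$ uniform. The class thus includes the two-step algorithms of \citet{wang2021,wang2026} and their multi-wave versions.

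A rule is \emph{invariant} under a change of coordinates if, for the same seed, transforming the data merely transforms its queries. The estimator is free to depend on the coordinates.

A \emph{neighborhood} $\cP$ of a model is a family of logistic models whose joint densities relative to it are uniformly $1+O(N_1^{-1/2})$. The rule and the estimator may know the central model. A rule is \emph{within budget} if the expected number of retained zeros is at most $\{1+o(1)\}N_1/\tau$, uniformly over $\cP$.

\begin{theorem}\label{thm:lower}
Fix $s\ge1$, $\tau>0$ and $K<\kappa_s$. There are a model with finitely supported covariates, all of them active, a neighborhood $\cP$, and positive diagonal matrices $\D_1,\dots,\D_s$ with the following property. For every scale-invariant rule within budget, all estimators, and each sufficiently large $N$, one of the rescalings $\x\mapsto\D_j\x$ gives
\[
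\sup_{\cP}N_1\E\|\hat\bbeta-\bbeta\|^2>K\inf_q\tr\V(q).
\]
Here both sides are computed in the rescaled coordinates, and $\V(q)$ is the IPW variance of the slopes in the central model.
\end{theorem}

The right side only decreases if IPW is replaced by MSCL. Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore show that the price of scale invariance is exactly $\kappa_s$ against either benchmark. The proof allows the scaled loss to be truncated at a large constant, so the bound also applies to the limit laws of regular estimators.

\section{Trade-off between prediction and estimation}\label{sec:tradeoff}

A user who cares mainly about prediction may want to stay close to P-OS and still limit the regret. We now determine how close this can be. The target in the next two theorems is $\btheta$. For $K\ge\kappa_{s+1}$, define
\begin{equation}\label{eq:frontier}
C(K)=1+\frac{\tau^2}{\big\{\sqrt{K-1}+(1+\tau)\sqrt{K/\kappa_s-1}\big\}^2}.
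\end{equation}
This function decreases from $C(\kappa_{s+1})=\kappa_{s+1}$ to $1$.

\begin{theorem}\label{thm:frontier}
Under Assumption~\ref{asm}, fix either estimator and $K\ge\kappa_{s+1}$. For every design $q_0$ there is a design $q$ such that
\[
\V(q)\preceq C(K)\V(q_0)\qquad\text{and}\qquad\Reg(q)\le K,
\]
and $q$ is affine invariant if $q_0$ is. In particular, some affine-invariant design has regret at most $K$ and prediction error at most $C(K)\min_{q'}\tr\{\bOmega\V(q')\}$.
\end{theorem}

The design is again a mixture with LCC sampling. Its other component minimizes $\det\bS(\cdot)$ under a Loewner constraint that protects $q_0$. The next result shows that \eqref{eq:frontier} cannot be improved at any point.

\begin{theorem}\label{thm:frontierlower}
Let $K\ge\kappa_{s+1}$ and $C<C(K)$. There are a model with finitely supported covariates, a neighborhood $\cP$, and finitely many changes of location and scale with the following property. For every rule that is within budget and invariant under these changes, all estimators, and each sufficiently large $N$, at least one of the following holds:
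\begin{enumerate}
\item $\sup_{\cP}N^2N_1^{-1}\E\,\mathrm{MSPE}(\hat\btheta)>C\tr\{\bOmega\V_\rw(\qP)\}$;
\item after one of the changes, $\sup_{\cP}N_1\E\|\hat\btheta-\btheta\|^2>K\min_q\tr\V_\rw(q)$.
\end{enumerate}
If $K<\kappa_{s+1}$, the model can be chosen so that the second statement always holds.
\end{theorem}

The two benchmarks are the prediction error of P-OS and the MSE of A-OS. Since $C(K)-1$ has order $1/K$, guaranteeing a prediction error within $1+\epsilon$ of P-OS forces a worst-case regret of order $1/\epsilon$. Unbounded regret is thus a property of every invariant procedure that always matches P-OS in prediction.

\subsection{Practical algorithm}

The function M-OS depends on $Q$ and $\btheta_\rt$, which can be estimated from a pilot sample. We describe the MSCL version.
\begin{enumerate}
\item Set aside $N'$ records, with $N'/N\to0$ and $N'N_1/N\to\infty$. Keep their ones, sample their zeros uniformly at rate $\rho$, and compute the unpenalized MSCL estimate $\hat\btheta_{\mathrm{pl}}$. Replace $Q$ by the empirical law of the pilot ones, minimize $\det\bS(q)$, and obtain $\hat\A$ from \eqref{eq:A} in the appendix. Define $\hat q$ by \eqref{eq:form} and \eqref{eq:mos}.
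\item Among the other records, keep all ones and keep each zero with probability $\hat\pi(\x)=\min\{1,\tau^{-1}e^{\z\tp\hat\btheta_{\mathrm{pl}}}\hat q(\x)\}$. Compute the MSCL estimate $\hat\btheta$, which is the logistic fit with offsets $-\log\hat\pi(\x_i)$.
\end{enumerate}
The optimization in the first step is a convex program over the pilot ones. Evaluating the probabilities takes $O(Ns^2)$ operations, as it does for P-OS.

\begin{proposition}\label{prop:alg}
Suppose that Assumption~\ref{asm} holds, $\x$ is bounded and $k\ge2$. The algorithm is affine invariant, it retains $\{1+o_P(1)\}N_1/\tau$ zeros, and $\sqrt{N_1}(\hat\btheta-\btheta_\rt)$ converges in distribution to the centered normal law with variance $\V_{\mathrm{mscl}}(\qM)$.
\end{proposition}

\section{Numerical illustration}\label{sec:numeric}

Table~\ref{tab} evaluates \eqref{eq:pos}, \eqref{eq:kappa} and \eqref{eq:frontier} for a balanced subsample. The entries come from the formulas and involve no simulation. The gain of M-OS over the LCC bound is largest for small $s$, that is, for the sparsest models. The last three columns show that a moderate regret is cheap. In every dimension, a prediction error at most 12.5\% above the optimum suffices for a regret of at most 3.

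\begin{table}[ht]
\centering
\caption{Regrets for the slopes and the prediction factor $C(K)$ when $\tau=1$. The P-OS column is the factor \eqref{eq:pos} with $R=100$.}\label{tab}
\begin{tabular}{ccccccc}\hline
$s$ & P-OS & LCC bound & $\kappa_s$ & $C(2)$ & $C(3)$ & $C(5)$\\\hline
2 & 3.357 & 2 & 1.333 & 1.172 & 1.075 & 1.035\\
5 & 5.714 & 2 & 1.667 & 1.279 & 1.097 & 1.043\\
13 & 9.165 & 2 & 1.857 & 1.414 & 1.112 & 1.047\\
$\infty$ & $\infty$ & 2 & 2.000 & 2.000 & 1.125 & 1.051\\\hline
\end{tabular}
\end{table}

\section{Conclusion and limitations}\label{sec:conclusion}

Scale invariance costs exactly the factor $s(1+\tau)/(s+\tau)$ in the worst case. This is attained by a mixture of LCC sampling and a determinant-optimal design, while P-OS can lose an arbitrarily large factor. Formula \eqref{eq:frontier} describes the best compromises between the two goals. The results have several limitations.
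\begin{itemize}
\item The constants are worst cases over models. For a particular covariate distribution, another design may have smaller regret than M-OS.
\item The lower bounds exclude procedures that compute summaries of the discarded records. Some restriction of this kind is needed, since an unrestricted procedure can compute the full data estimator.
\item The trade-off is exact for $\btheta$ under changes of location and scale. For the slopes alone, \eqref{eq:frontier} remains an upper bound, and we have not determined the exact curve.
\item The model is assumed to be correct. Estimated probabilities are analyzed only for M-OS, with bounded covariates and fixed $s$.
\end{itemize}

\appendix
\section{Details of mathematical proofs}

We write $\J(q)=\bS(q)^{-1}$ and identify designs that agree $Q$-almost surely. The designs form a convex set.

\subsection{Proof of Proposition~\ref{prop:pos}}

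Let $w_-$ and $w_+$ be the extreme values of $w$, so that $w_-\M\preceq\bOmega\preceq w_+\M$. Put $d=(\z\tp\M^{-1}\z)^{1/2}$. The first coordinate of $\z$ is 1, so the Cauchy--Schwarz inequality gives $d\ge1$. Also $\EQ d\le\sqrt{s+1}$. Hence
\[
\qP\ge\frac{\sqrt{w_-}\,d}{\sqrt{w_+}\,\EQ d}\ge\frac{1}{\sqrt{R(s+1)}} .
\]
By \eqref{eq:var}, $\V(\qP)\preceq\{1+\tau\sqrt{R(s+1)}\}\V_0$. Part 1 follows because $\V_0\preceq\V(q)$ for all $q$.

In part 2 the support consists of $s+1$ affinely independent points, so the log odds at these points can serve as the parameter. Let $m_a$ be the $Q$-mass of the point $a$, and let $b_a=m_aq(a)$. In this parametrization $\M=\diag(m_a)$ and $\bOmega=\diag\{w(a)m_a\}$, and both variances in \eqref{eq:var} equal $\diag(1/m_a+\tau/b_a)$.

For P-OS, $b_a\propto\sqrt{w(a)m_a}$. This gives $b_{\pm\e_1}=1/\{2(1+\Delta)\}$ with $\Delta=\sqrt{R(s-1)/2}$. The coefficient $\beta_{(1)}$ is half the difference of the log odds at $\pm\e_1$, so its variance is
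\[
2+\frac{\tau}{4}\Big(\frac{1}{b_{\e_1}}+\frac{1}{b_{-\e_1}}\Big).
\]
This equals $2+\tau(1+\Delta)$ for P-OS and has infimum $2+\tau$, which proves \eqref{eq:pos}. Finally, $x_{(1)}$ is orthogonal to the other coordinates of $\z$ under any weights that agree at $\pm\e_1$. Dropping $x_{(2)},\dots,x_{(s)}$ therefore leaves the variance under P-OS unchanged. \qed

\subsection{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:sub}}

We need three lemmas. Let $\mathcal{H}=\{0\}$ for IPW and $\mathcal{H}=\{h\in L^2(Q):\EQ(h\z)=\bm0\}$ for MSCL. Define
\[
\Phi(\bu,h,q)=\frac1\tau\EQ h^2+\EQ\frac{(\bu\tp\bpsi+h)^2}{q},
\]
where a positive number divided by zero is $\infty$.

\begin{lemma}\label{lem:convex}
We have $\bu\tp\bS(q)\bu=\min_{h\in\mathcal{H}}\Phi(\bu,h,q)$, with a minimizer that is linear in $\bu$. The eigenvalues of $\bS(q)$ are bounded away from zero uniformly in $q$. In the Loewner order, $\bS$ is convex and $\J$ is concave.
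\end{lemma}

\begin{proof}
The identity is immediate for IPW. For MSCL, $H=\bu\tp\bpsi+h$ ranges over the functions in $L^2(Q)$ with $\EQ(H\z)=\bL\bu$, and $\EQ H^2=\bu\tp\V_0\bu+\EQ h^2$. Therefore
\[
\bu\tp\V_0\bu+\tau\Phi=\EQ\{H^2(q+\tau)/q\}.
\]
Let $\bv=\bLambda(q)^{-1}\bL\bu$. Then $\EQ(H\z\tp\bv)=\bv\tp\bLambda(q)\bv=\bu\tp\V(q)\bu$. By the Cauchy--Schwarz inequality, the display is at least $\bu\tp\V(q)\bu$, with equality for $H=\z\tp\bv\,q/(q+\tau)$. This proves the identity.

Two more uses of the same inequality give
\[
\Phi\ge\frac1\tau(\EQ|h|)^2+(\EQ|\bu\tp\bpsi+h|)^2\ge\frac{(\EQ|\bu\tp\bpsi|)^2}{1+\tau}.
\]
Since $\bu\mapsto\EQ|\bu\tp\bpsi|$ is a norm, the eigenvalue bound follows.

The function $(t,q)\mapsto t^2/q$ is convex, so $\Phi$ is jointly convex in $(\bu,h,q)$. Minimizing over $h$ shows that $\bS$ is convex. Likewise,
\[
\bv\tp\J(q)\bv=\max_{\bu,h}\{2\bu\tp\bv-\Phi(\bu,h,q)\},\qquad\bv\in\mathbb{R}^k,
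\]
is a partial maximum of a jointly concave function, so it is concave in $q$.
\end{proof}

\begin{lemma}\label{lem:exist}
Let $q_0$ be a design and $0\le a<1$. There is a unique design $q_a$ that minimizes $\det\bS(q)$ subject to $\J(q)\succeq a\J(q_0)$, and it is affine invariant if $q_0$ is. For the target $\btheta$, the criterion $\tr\{\bOmega\bS(q)\}$ also has a unique minimizer over all designs, and it is affine invariant.
\end{lemma}

\begin{proof}
\emph{Existence.} Take a minimizing sequence $q_n$. By the eigenvalue bound in the first problem, and by $\bOmega\succ0$ in the second, $\bS(q_n)$ is bounded. We may assume that $\bS(q_n)\to\bS_\infty$. By the theorem of \citet{komlos1967}, an $L^1$-bounded sequence has a subsequence whose averages converge almost surely. Call these averages $\bar q_n$ and their limit $q$. Then $\EQ q\le1$, and $\bS(\bar q_n)\preceq\bS_\infty+o(1)$ by convexity.

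For IPW, Fatou's lemma gives $\bS(q)\preceq\bS_\infty$. For MSCL, dominated convergence gives $\bLambda(\bar q_n)\to\bLambda(q)$. For any $\bv\in\mathbb{R}^{s+1}$ and $\bu=\bL\tp\bv$,
\begin{equation}\label{eq:nonsing}
\|\bu\|^4=(\bv\tp\bL\bu)^2\le\{\bv\tp\bLambda(\bar q_n)\bv\}\{\bu\tp\V(\bar q_n)\bu\}.
\end{equation}
The last factor is bounded, so $\bLambda(q)\bv=\bm0$ implies $\bL\tp\bv=\bm0$. This rules out $q\equiv0$ and leaves only the intercept direction, in which $\bLambda(q)$ is then positive. Thus $\bLambda(q)$ is nonsingular and again $\bS(q)\preceq\bS_\infty$. Normalizing $q$ to have mean one can only decrease $\bS(q)$, so it yields a feasible minimizer.

\emph{Uniqueness.} Let $q'$ and $q''$ be minimizers, with midpoint $\bar q$. In the first problem $\bar q$ is feasible, and the concavity of $\J$ together with the strict concavity and monotonicity of $\log\det$ gives $\bS(q')=\bS(q'')=\bS(\bar q)$. In the second, convexity and $\bOmega\succ0$ give $\bS(\bar q)=\{\bS(q')+\bS(q'')\}/2$.

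In both cases, equality holds in the convexity inequality for $\Phi$, for every $\bu$. The term $\EQ h^2$ forces $q'$ and $q''$ to have the same optimal $h$, and hence the same $H_{\bu}=\bu\tp\bpsi+h$. Strict convexity of $1/q$ then forces $q'=q''$ on the set where $H_{\e_j}\ne0$ for some $j$. Neither design has mass outside this set, because moving such mass proportionally onto the set would strictly decrease $\bS$. Hence $q'=q''$.

\emph{Invariance.} An invertible affine map of $\x$ does not change the value of $w$ at any record. It multiplies the target by an invertible matrix $\bm F$, and replaces $\bS(q)$ by $\bm F\bS(q)\bm F\tp$ for every $q$. For the target $\btheta$, it replaces $\bOmega$ by $(\bm F\tp)^{-1}\bOmega\bm F^{-1}$. The feasible sets and the minimizers are therefore unchanged.
\end{proof}

\begin{lemma}\label{lem:det}
Every design $q$ satisfies $\J(q)\preceq\max\{k,(k-1)/(1-a)\}\,\J(q_a)$.
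\end{lemma}

\begin{proof}
It suffices to bound $\tr\{\bS(q_a)\J(q)\}$ by the stated constant. Suppose that a design $q'$ satisfies $(1-t)\J(q_a)+t\J(q')\succeq a\J(q_0)$ for all small $t>0$. By concavity, $(1-t)q_a+tq'$ is feasible, and
\[
\det\{(1-t)\J(q_a)+t\J(q')\}\le\det\J\{(1-t)q_a+tq'\}\le\det\J(q_a).
\]
Differentiating at $t=0$ gives $\tr\{\bS(q_a)\J(q')\}\le k$.

If $\J(q_a)-a\J(q_0)$ is positive definite, we may take $q'=q$. Otherwise this matrix is singular, so $a\tr\{\bS(q_a)\J(q_0)\}\ge1$. In that case take $q'=aq_0+(1-a)q$. It qualifies because $\J(q')\succeq a\J(q_0)+(1-a)\J(q)$, and we obtain
\[
1+(1-a)\tr\{\bS(q_a)\J(q)\}\le k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemmas~\ref{lem:exist} and~\ref{lem:det} with $a=0$ and reference design 1. They show that $q^*$ exists, is unique and invariant, and satisfies $\bS(q^*)\preceq k\bS(q)$ for all $q$. Let $\gamma=(k-1)/(k+\tau)$. By convexity and $\bS(1)=\V_0$,
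\[
\V(\qM)\preceq(1+\tau\gamma)\V_0+(1-\gamma)k\,\tau\bS(q)=\kappa_k\V(q),
\]
because $1+\tau\gamma=(1-\gamma)k=\kappa_k$.

It remains to prove \eqref{eq:form}. Write $\bS_*=\bS(q^*)$. Since $\det\bS(q)\ge\det\bS_*$, the inequality of arithmetic and geometric means shows that $q^*$ minimizes $\tr\{\bS_*^{-1}\bS(q)\}$. For IPW this trace is $\EQ(\|\bS_*^{-1/2}\bpsi\|^2/q)$, so $q^*\propto\|\bS_*^{-1/2}\bpsi\|$.

For MSCL, let $q\ge0$ be any bounded function with $\EQ q=1$. The derivative of $\log\det\bS\{(1-t)q^*+tq\}$ at $t=0$ is $-\EQ\{g(q-q^*)\}$, where
\[
g=\frac{\|\bS_*^{-1/2}\bL\tp\bLambda(q^*)^{-1}\z\|^2}{(q^*+\tau)^2}.
\]
This derivative is nonnegative for every such $q$. Hence $g\le\EQ(gq^*)$ almost surely, with equality where $q^*>0$. This is \eqref{eq:form} with
\begin{equation}\label{eq:A}
\A=\{\EQ(gq^*)\}^{-1/2}\,\bS_*^{-1/2}\bL\tp\bLambda(q^*)^{-1}.
\end{equation}
\end{proof}

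\begin{proof}[Proof of Corollary~\ref{cor:sub}]
For IPW, $\V(q)=\EQ\{\bpsi\bpsi\tp(1+\tau/q)\}$. The coordinates of $\bpsi$ span the affine functions of $\x$ when the target is $\btheta$, and the affine functions with $Q$-mean zero when it is $\bbeta$. The vector $\bpsi$ of the submodel is therefore a fixed linear function of that of the full model, and the inequality carries over.

For MSCL, $\V(q)^{-1}$ is $\bLambda(q)$ or the Schur complement of its intercept entry. In both cases $\V_{(\mathcal{A})}(q)^{-1}$ is a principal submatrix of $\V(q)^{-1}$. The claim follows from $\V(q)^{-1}\preceq\kappa_k\V(\qM)^{-1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We first bound the information in a transcript. The product structure used below is standard for communication protocols; see \citet{barnes2020} for its use with Fisher information.

\begin{lemma}\label{lem:info}
Let the records $\omega_1,\dots,\omega_N$ be independent and take values in a finite set, with common positive probabilities $f_t$ that are smooth in a scalar $t$. Let $\zeta=\partial_t\log f_t$. The Fisher information in the transcript of any sampling rule is at most
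\[
\E\sum_{i\ \mathrm{retained}}\big\{\zeta(\omega_i)^2+\E\zeta^2\big\}.
\]
\end{lemma}

\begin{proof}
The law of the seed is free of $t$, so we may condition on it. Each answer constrains a single record. The data sets that produce a given sequence of answers therefore form a product set, and the records remain independent given any initial part of the transcript.

The score of the transcript is $\sum_i\zeta_i$, where $\zeta_i=\E\{\zeta(\omega_i)\mid\text{transcript}\}$. As the answers arrive, the conditional means of the $\zeta(\omega_i)$ form martingales that start at zero. At each step only the martingale of the queried index moves. Hence they are orthogonal, and the information equals $\sum_i\E\zeta_i^2$.

Fix all records except the $i$th. Run the rule with the answer ``no'' to every query about $i$, and let $\cB$ be the union of the sets in these queries, stopping if it becomes the whole space. Record $i$ is retained exactly when $\omega_i\in\cB$, and then $\zeta_i=\zeta(\omega_i)$. Otherwise $\zeta_i=\E(\zeta\mid\cB^c)$. Since $\E\zeta=0$, the second case contributes
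\[
f_t(\cB^c)\{\E(\zeta\mid\cB^c)\}^2=\frac{\operatorname{Cov}(\zeta,1_{\cB})^2}{f_t(\cB^c)}\le f_t(\cB)\,\E\zeta^2,
\]
or zero if $\cB^c$ is empty. Averaging over the other records and summing over $i$ proves the lemma.
\end{proof}

\paragraph{The models.} We use two layouts. Each consists of cells $\cC_j\subset\mathbb{R}^s$, affine functions $\ell_j$ and parameters $\vartheta_j=\bu_j\tp\btheta$.
\begin{itemize}
\item[(I)] For $1\le j\le s$, let $\cC_j=\{\e_j,-\e_j\}$, $\ell_j=x_{(j)}$ and $\vartheta_j=\beta_{(j)}$.
\item[(II)] Let $\cC_0=\{\bm0\}$, $\ell_0=1-\sum_jx_{(j)}$ and $\vartheta_0=\alpha$. For $1\le j\le s$, let $\cC_j=\{\e_j\}$, $\ell_j=x_{(j)}$ and $\vartheta_j=\alpha+\beta_{(j)}$.
\end{itemize}
In both layouts, $|\ell_j|=1$ on $\cC_j$ and $\ell_j=0$ on the other cells. Given $m_j>0$ with $\sum_jm_j=1$, let $Q_\infty$ spread mass $m_j$ evenly over $\cC_j$.

We add a point $\x_*=2\e_1$ that holds almost all zeros and almost no ones. It makes the answers ``no'' nearly uninformative. For $T\ge3$ and $\varepsilon=e^{-T/2}<1/4$, set
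\[
\bbeta_\rt=-T(1,\dots,1)\tp,\qquad
Q=(1-\varepsilon)Q_\infty+\varepsilon\delta_{\x_*},\qquad
\mathrm{d}P\propto e^{-\x\tp\bbeta_\rt}\,\mathrm{d}Q .
\]
Then $P(\x\ne\x_*)\le e^{T}/(\varepsilon e^{2T})=\varepsilon$, and $|\ell_j(\x_*)|\le2$.

The neighborhood $\cP$ has parameters $\xi_j,\eta_j\in[-r,r]$, where $r=(\varepsilon N_1)^{-1/2}$. For $\x\in\cC_j$, multiply the central probability of $(\x,1)$ by $e^{\xi_j\ell_j(\x)}$ and that of $(\x,0)$ by $e^{\eta_j\ell_j(\x)}$. Give the remaining mass to $\x_*$, and split it between the two labels so that the log odds equal
\[
\z\tp\btheta_\rt+\sum_j(\xi_j-\eta_j)\ell_j(\x)
\]
at $\x_*$, as they already do on the cells. Each of these laws is a logistic model with $\vartheta_j=\vartheta_{\rt,j}+\xi_j-\eta_j$.

For an estimator $\hat\vartheta_j$, let $\tilde\vartheta_j$ be its projection onto $[\vartheta_{\rt,j}-2r,\vartheta_{\rt,j}+2r]$. Projection does not increase the error, and $N_1(\tilde\vartheta_j-\vartheta_j)^2\le16/\varepsilon$. Bounds for $\tilde\vartheta_j$ therefore also hold for truncated losses. Put
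\[
G(m,b)=\frac{mb}{b+\tau m}=\Big(\frac1m+\frac{\tau}{b}\Big)^{-1}.
\]

\begin{lemma}\label{lem:local}
The following statements hold in either layout.
\begin{enumerate}
\item There is a constant $c_1$, depending only on $\tau$, with this property. For each $T\ge3$, each rule within budget and all large $N$, there are $b_j\ge0$ with $\sum_jb_j=1$ such that, for every $j$ and every estimator,
\[
\sup_{\cP}N_1\E(\tilde\vartheta_j-\vartheta_j)^2\ge\frac{1}{G(m_j,b_j)+c_1\varepsilon}.
\]
\item If $\W_T\succeq0$ and $\W_T\to\bu_j\bu_j\tp$ as $T\to\infty$, then $\inf_q\tr\{\W_T\V_\rw(q)\}\to1/m_j+\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give all $\xi_j$ and $\eta_j$ independent priors with density $r^{-1}\cos^2\{\pi t/(2r)\}$ on $[-r,r]$. Each has Fisher information $\pi^2/r^2=\pi^2\varepsilon N_1$. Let $n_j$ be the expected number of retained zeros in $\cC_j$, averaged over the prior. By the budget, there are $b_j\ge0$ with sum one such that $n_j\le\{b_j+o(1)\}N_1/\tau$.

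Fix $j$ and $\lambda\in[0,1]$. Consider the direction in which $\xi_j$ has speed $1-\lambda$ and $\eta_j$ has speed $-\lambda$, so that $\vartheta_j$ has speed one. The score $\zeta$ of a record has absolute value $1-\lambda$ for a one in $\cC_j$ and $\lambda$ for a zero in $\cC_j$. It vanishes on the other cells. At $\x_*$ it equals
\[
\sigma+\ell_j(\x_*)\{y-p(\x_*;\btheta)\},
\]
where $\sigma$ is the logarithmic derivative of the mass of $\x_*$. We have $|\sigma|\le\mathbb{P}(\x\in\cC_j)/\mathbb{P}(\x=\x_*)\le2\varepsilon$ for large $N$. Thus, uniformly over $\cP$,
\[
|\zeta(\x_*,1)|\le3,\qquad|\zeta(\x_*,0)|\le3\varepsilon,\qquad\E\zeta^2\le\varepsilon+9\varepsilon^2+o(1).
\]

The expected numbers of ones in $\cC_j$ and at $\x_*$ are at most $\{m_j+o(1)\}N_1$ and $\{\varepsilon+o(1)\}N_1$. The expected number of retained records is at most $\{1+1/\tau+o(1)\}N_1$. By Lemma~\ref{lem:info}, for large $N$ the prior mean of the information in this direction, plus the information of the prior in this direction, is at most
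\[
N_1\big\{(1-\lambda)^2m_j+\lambda^2b_j/\tau+c_1\varepsilon\big\}.
\]
The van Trees inequality \citep{gill1995} applies because the prior density is smooth and vanishes on the boundary. It states that the Bayes squared error for a linear functional of speed one is at least the reciprocal of this sum. The minimum of the first two terms over $\lambda$ is $G(m_j,b_j)$, which proves part 1.

For part 2, the Cauchy--Schwarz inequality gives
\[
\inf_q\tr\{\W\V_\rw(q)\}=\tr(\W\M^{-1})+\tau\big(\EQ\|\W^{1/2}\M^{-1}\z\|\big)^2 .
\]
On a fixed finite support, this is continuous in $(\W,Q)$ wherever $\M$ is nonsingular, and $\M$ is nonsingular at $Q_\infty$. Under $Q_\infty$ the mean of $\ell_j\z$ is $m_j\bu_j$, so $\bu_j\tp\M^{-1}\z=\ell_j/m_j$. The limit is therefore $1/m_j+\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Use layout (I) with $m_j=1/s$. Let $\D_j$ fix $x_{(j)}$ and multiply the other covariates by $T$. For an invariant rule, the transcripts under all $\D_j$ are functions of one transcript in the original units. Lemma~\ref{lem:local} thus applies to all of them with the same $b_1,\dots,b_s$.

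Choose $j$ with $b_j\le1/s$. The rescaling $\D_j$ leaves $\beta_{(j)}$ unchanged, so the left side of the theorem is at least
\[
\Big\{\frac{1}{s(1+\tau)}+c_1\varepsilon\Big\}^{-1}.
\]
As $T\to\infty$, this tends to $s(1+\tau)$. Since $\D_j^{-2}\to\e_j\e_j\tp$, the right side tends to $K(s+\tau)<s(1+\tau)$ for every $j$. It suffices to fix $T$ large, and this choice does not depend on the rule.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:frontier}}

For $K>1$ and $m\ge0$, let
\[
B_K(m)=\frac{\tau m}{K-1+K\tau m}.
\]
This function is increasing and strictly concave in $m$, and decreasing in $K$. For $m,b>0$,
\begin{equation}\label{eq:B}
1+\tau m/b\le K(1+\tau m)\iff b\ge B_K(m).
\end{equation}

\begin{lemma}\label{lem:scalar}
Let $K\ge\kappa_{s+1}$ and $C=C(K)$. Then $C\le K$, and
\[
B_C(m)+sB_K\{(1-m)/s\}\le1\qquad(0<m<1).
\]
Equality holds at the point $m^*$ with $m^*/(1-m^*)=\{(K/\kappa_s-1)/(K-1)\}^{1/2}$.
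\end{lemma}

\begin{proof}
At $K=\kappa_{s+1}$ we have $K-1=\tau s/(s+1+\tau)$ and $K/\kappa_s-1=\tau/\{s(s+1+\tau)\}$. Substitution in \eqref{eq:frontier} gives $C(K)=K$. Since $C(\cdot)$ decreases, $C\le K$ in general.

Let $v=m/(1-m)$, $\Gamma=(1+\tau)(K/\kappa_s-1)>0$ and $b=1-sB_K\{(1-m)/s\}$. A direct calculation gives $b/(1-b)=\{(K-1)v+\Gamma\}/\tau$, so $0<b<1$. By \eqref{eq:B}, $B_C(m)\le b$ holds exactly when
\[
C-1\ge\frac{\tau m}{1+\tau m}\cdot\frac{1-b}{b}
=\frac{\tau^2}{K-1+(1+\tau)\Gamma+\Gamma/v+(1+\tau)(K-1)v}.
\]
The denominator has minimum $\{\sqrt{K-1}+\sqrt{(1+\tau)\Gamma}\}^2$, attained at $m=m^*$. The maximum of the right side is therefore $C(K)-1$.
\end{proof}

Let $C=C(K)$. The function in Lemma~\ref{lem:scalar} has an interior maximum at $m^*$, so
\[
\gamma:=B_C'(m^*)=B_K'\{(1-m^*)/s\}>0 .
\]
Let $\nu_0+\gamma m$ and $\nu_1+\gamma m$ be the tangent lines to $B_C$ and $B_K$ at these two points. By concavity,
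\begin{equation}\label{eq:tangent}
B_C(m)\le\nu_0+\gamma m,\qquad B_K(m)\le\nu_1+\gamma m\qquad(m\ge0).
\end{equation}
Equality in Lemma~\ref{lem:scalar} gives $\nu_0+s\nu_1+\gamma=1$. Strict concavity gives $\nu_1>0$, and $B_C\ge B_K$ gives $\nu_0\ge\nu_1$. Hence $a=\nu_0/(1-\gamma)$ lies in $[1/(s+1),1)$.

Take $q_a$ from Lemma~\ref{lem:exist} and set $q=\gamma+(1-\gamma)q_a$. Here $k=s+1$, so the constant in Lemma~\ref{lem:det} is $s/(1-a)=(1-\gamma)/\nu_1$. By the concavity of $\J$, for every design $q'$,
\[
\J(q)\succeq\gamma\V_0^{-1}+\nu_0\J(q_0),\qquad
\J(q)\succeq\gamma\V_0^{-1}+\nu_1\J(q').
\]
Apply a congruence that turns $\V_0$ into the identity and $\bS(q')$ into $\diag(m_i)$. The second inequality and \eqref{eq:tangent} give $\J(q)\succeq\diag\{B_K(m_i)/m_i\}$. Therefore
\[
\V(q)\preceq\diag\{1+\tau m_i/B_K(m_i)\}=K\diag(1+\tau m_i)=K\V(q').
\]
The first inequality gives $\V(q)\preceq C\V(q_0)$ in the same way. Invariance follows from Lemma~\ref{lem:exist}. For the last assertion, let $q_0$ be the minimizer of $\tr\{\bOmega\bS(\cdot)\}$ from that lemma. \qed

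\subsection{Proof of Theorem~\ref{thm:frontierlower}}

Use layout (II), and write $\e_0=\bm0$. The changes of coordinates are $\x\mapsto T(\x-\e_j)$ for $0\le j\le s$. After the $j$th change, the intercept is $\vartheta_j$ and the slopes are $\bbeta/T$. The squared error is then at least $(\tilde\vartheta_j-\vartheta_j)^2$. By part 2 of Lemma~\ref{lem:local}, the benchmark $\min_q\tr\V_\rw(q)$ tends to $1/m_j+\tau$ as $T\to\infty$.

The prediction error behaves like the squared error for $\vartheta_0$. Let $\omega_T=Q(\bm0)w(\bm0)=P(\bm0)w(\bm0)^2$. At every other support point $w\le e^{-T}w(\bm0)$, so $\bOmega/\omega_T\to\bu_0\bu_0\tp$. Hence
\[
\tr\{\bOmega\V_\rw(\qP)\}/\omega_T\to1/m_0+\tau .
\]
For fixed $T$, the derivative of $p(\bm0;\btheta)$ in $\vartheta_0$ is $\{1+o(1)\}w(\bm0)N_1/N$, uniformly within $2r$ of $\vartheta_{\rt,0}$. Keeping only the point $\x=\bm0$ in the integral and using monotonicity, we obtain
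\[
N^2N_1^{-1}\mathrm{MSPE}(\hat\btheta)\ge\{1+o(1)\}\,\omega_TN_1(\tilde\vartheta_0-\vartheta_0)^2 .
\]

We may assume that $C>1$. Take $m_0=m^*$ and $K_0=C$, and for $j\ge1$ take $m_j=(1-m^*)/s$ and $K_j=K$. Since $C<C(K)$, Lemma~\ref{lem:scalar} gives
\[
\sum_{j=0}^sB_{K_j}(m_j)=1+(s+1)\delta
\]
for some $\delta>0$. By invariance, part 1 of Lemma~\ref{lem:local} applies in all coordinate systems with the same $b_0,\dots,b_s$. Some $j$ satisfies $b_j\le B_{K_j}(m_j)-\delta$. By \eqref{eq:B} and the strict monotonicity of $G$ in $b$,
\[
G(m_j,b_j)\le\frac{1}{K_j(1/m_j+\tau)}-\delta',
\]
where $\delta'>0$ does not depend on $T$, $N$ or the rule. Fix $T$ large. Lemma~\ref{lem:local} then gives the first statement of the theorem if $j=0$, and the second if $j\ge1$.

If $K<\kappa_{s+1}$, take $m_j=1/(s+1)$ for all $j$. Some $b_j$ is at most $1/(s+1)$, and the proof of Theorem~\ref{thm:lower} applies with $s+1$ in place of $s$. \qed

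\subsection{Proof of Proposition~\ref{prop:alg}}

The pilot linear predictor is affine invariant. So is $\|\hat\A\z\|$, by \eqref{eq:A} and Lemma~\ref{lem:exist}. The pilot estimate is consistent by \eqref{eq:var} with $\varphi\equiv1$.

Write $q_{\A}=(\|\A\z\|-\tau)_+$, and use hats for quantities computed from the pilot ones. The uniform law of large numbers applies to $\hat\E\|\A\z\|$, $\hat\E q_{\A}$ and $\hat\bLambda(q_{\A})$ over compact sets of $\A$. Since $\hat\E\|\hat\A\z\|\le1+\tau$ and $\A\mapsto\EQ\|\A\z\|$ is a norm, $\hat\A$ is bounded with probability tending to one.

Pass to a subsequence along which these laws of large numbers hold almost surely, and let $\A_\infty$ be any limit point of $\hat\A$. Then $\EQ q_{\A_\infty}=1$. Lemma~\ref{lem:det} gives $\hat\bS(q_{\hat\A})\preceq k\hat\V_0$, so $\bLambda(q_{\A_\infty})$ is nonsingular by the argument at \eqref{eq:nonsing}. Taking limits in
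\[
\det\hat\bS(q_{\hat\A})\le\det\hat\bS(q^*/\hat\E q^*)
\]
shows that $q_{\A_\infty}$ minimizes $\det\bS$. By uniqueness and continuity, it equals $q^*$ on the support of $\x$.

Since $k\ge2$, $\qM$ is bounded away from zero. It follows that $\hat\pi/(\rho w\qM)\to1$ in probability, uniformly on the support. This gives the stated number of zeros, because the pilot contributes $o_P(N_1)$.

Now condition on the pilot, which is independent of the other records. The MSCL score at $\btheta_\rt$ is a sum of independent, bounded, centered terms with total variance $N_1\{\bLambda(\qM)+o_P(1)\}$. Its Hessian is $-N_1\{\bLambda(\qM)+o_P(1)\}$, and the third derivatives are uniformly $O_P(N_1)$. Lindeberg's theorem gives a normal limit for the score. The objective is concave, so its maximizer differs from that of its quadratic approximation by $o_P(N_1^{-1/2})$ \citep[Basic Corollary]{hjort2011}. The limit variance is therefore $\bLambda(\qM)^{-1}$. \qed

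\end{document}
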